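# A Short Proof of the Cambini-Martein Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A linear fractional program asks for the supremum of a ratio of two affine functions over a polyhedron. One can pivot on the polyhedron itself, as Martos [7] does, or on the linear program given by the transformation of Charnes and Cooper [4]. For a bounded polyhedron, Wagner and Yuan [9] proved that the two methods make the same pivots; Mond [8] later compared them with the method of Isbell and Marlow.

On an unbounded polyhedron the method of Martos may end on a ray that misses the supremum. Cambini and Martein [2] repaired this with a new starting vertex and a new entering rule. In [3, Theorem 3.1] they proved that their algorithm is equivalent to a modified Charnes-Cooper algorithm, whether or not the region is bounded. Their proof, the only one known to us, first develops a theory of *optimal level solutions*: a tableau characterization, its preservation under pivoting, an optimality test based on the criterion of Martos, and a separate theorem on rays. It then transforms the whole tableau and compares the two ratio tests by calculation.

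We give a proof that needs none of this preparation. It rests on two observations. First, along an edge the two algorithms move through positive multiples of the same vector, so their ratio tests agree. Second, while the homogenizing variable $t$ is basic, the current basis is optimal for the Charnes-Cooper objective plus $\rho t$, for some $\rho\ge0$. This single invariant settles both the attained and the unattained case.

The invariant is that of the parametric objective method of Gass and Saaty [6], and it is a signed form of inequality (3.4) of [3]. Parametric methods for fractional programs are themselves classical; see Dinkelbach [5] and Wolf [10]. Our contribution is to deduce the whole equivalence theorem directly from this invariant.

As in [3], the denominator is positive on the feasible region, and the theorem concerns a finite run from the prescribed starting point. Degeneracy is allowed. The starting basis and the treatment of ties, which [3] leaves implicit, are specified below, and Remark 3.1 gives a tie-breaking rule under which every run is finite.

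## § 2. The Cambini-Martein algorithm

We study

$$P:\quad L=\sup_{x\in R}f(x),\qquad f(x)=\frac{cx+c_0}{dx+d_0},\qquad R=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$

where $R\ne\emptyset$ and $dx+d_0>0$ on $R$. After deleting redundant equations, $A$ has full row rank. Following [3, Theorem 2.1 ii)], when $L$ is not attained, a ray of $R$ along which $f$ tends to $L$ is called an *extremum ray*.

Let $B$ be a feasible basis with vertex $x$, and let $N$ be the set of non-basic indices. For $j\in N$, let $u^j$ be the edge direction: $Au^j=0$, $u^j_j=1$, and the other non-basic components of $u^j$ vanish. Put

$$\bar c_0=cx+c_0,\qquad \bar d_0=dx+d_0,\qquad \bar c_j=cu^j,\qquad \bar d_j=du^j,$$

$$\gamma_j=\bar d_0\bar c_j-\bar c_0\bar d_j,\qquad J_1=\{j\in N:\bar d_j>0\}.$$

The algorithm is as follows.

**Step 0.** By the simplex method, minimize the denominator over $R$. Then maximize the numerator over the minimizers, by pivoting only on columns with $\bar d_j=0$; such pivots leave the row of the denominator unchanged. If the second problem is unbounded, then $L=+\infty$ and no sequence is generated. Otherwise we obtain a vertex $x^1$ with a basis for which

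$$\bar d_N\ge0,\qquad\text{and}\qquad \bar c_j\le0\ \text{ whenever }\ \bar d_j=0. \tag{2.1}$$

**Step 1.** If $J_1=\emptyset$, stop. Otherwise choose $k\in J_1$ maximizing $\bar c_j/\bar d_j$. If $\gamma_k\le0$, stop.

**Step 2.** If $u^k\ge0$, stop with the ray $x+\theta u^k$, $\theta\ge0$. Otherwise bring $k$ into the basis by the usual ratio test and return to Step 1.

**Remark 2.1.** The test $\gamma_k\le0$ is missing from the displayed steps of [3], but it comes from Theorem 2.3 there and is used in the proof of the equivalence. It is indispensable, as $\sup_{x\ge0}\,-x/(1+x)$ shows. Condition (2.1) is the tableau condition of [3, Theorem 2.2] at a basis optimal for the denominator. Every vertex solving the two problems of Step 0 has such a basis, since Step 0, started at that vertex with an anticycling rule, makes only degenerate pivots.

## § 3. The equivalence

The Charnes-Cooper problem is

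$$P_L:\quad \sup\ g(y,t)=cy+c_0t\qquad\text{subject to}\qquad Ay=bt,\quad dy+d_0t=1,\quad y\ge0,\ t\ge0.$$

Each $z\in R$ has the *image* $(z,1)/(dz+d_0)$, which is feasible for $P_L$ and at which $g$ equals $f(z)$. At a basis of $P_L$ containing $t$, write the rows of $g$ and $t$ as

$$g=c_0^*+c_N^*y_N,\qquad t=t^*-d_N^*y_N.$$

The *modified Charnes-Cooper algorithm* of [3] is the simplex method for $P_L$, started from the basis of Step 0 together with $t$. It stops when no reduced cost is positive. Otherwise it brings in an index attaining

$$\max_{d_j^*>0}\ c_j^*/d_j^*. \tag{3.1}$$

Ties may be broken in any way, provided that the two algorithms break them alike and that, as in [3], $t$ leaves the basis whenever it is eligible. We list one vertex for each basis visited.

**Theorem 3.1** (Cambini and Martein). *Suppose that the algorithm of § 2 generates $x^1,\dots,x^\ell$ and stops. With the conventions above, the modified Charnes-Cooper algorithm is well defined and stops after generating vertices $(y^1,t_1),\dots,(y^s,t_s)$, where $s\in\{\ell,\ell+1\}$. Moreover:*

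*i) $x^i=y^i/t_i$ for $i=1,\dots,\ell$;*

*ii) $x^\ell$ solves $P$ if and only if $s=\ell$ and $(y^\ell,t_\ell)$ solves $P_L$;*

*iii) an extremum ray of $P$ issues from $x^\ell$ if and only if $s=\ell+1$, $t_{\ell+1}=0$ and $(y^{\ell+1},0)$ solves $P_L$.*

**Proof.** *The pivots.* Let $B$ be a feasible basis of $P$ with vertex $x$. Every solution of $Ay=bt$ satisfies

$$y=tx+\sum_{j\in N}y_ju^j, \tag{3.2}$$

because the two sides have the same image under $A$ and the same non-basic components. Multiplying by $d$ and by $c$, we find that on the equality constraints of $P_L$

$$1=\bar d_0t+\bar d_Ny_N,\qquad g=\bar c_0t+\bar c_Ny_N.$$

Thus $y_N$ determines $t$ and $y$. So $B\cup\{t\}$ is a basis of $P_L$, its vertex is the image of $x$, and

$$d_j^*=\bar d_j/\bar d_0,\qquad c_j^*=\gamma_j/\bar d_0. \tag{3.3}$$

In particular $d_j^*>0$ exactly for $j\in J_1$, and there $c_j^*/d_j^*=\bar d_0(\bar c_j/\bar d_j)-\bar c_0$. Hence Step 1 and rule (3.1) select the same $k$.

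Now raise $y_k$ from $0$ to $1/\bar d_k$, keeping the other non-basic variables at zero. Then $t$ falls to $0$, so $\theta=y_k/t$ rises from $0$ to $+\infty$. While $t>0$, (3.2) reads

$$y=t\,(x+\theta u^k),$$

so $y$ and $x+\theta u^k$ have the same signs. If $u^k\not\ge0$, the same components are the first to turn negative, and the same index leaves both bases. If $u^k\ge0$, none turns negative, so $t$ leaves, and the new vertex of $P_L$ is $(u^k,0)/\bar d_k$.

*The invariant.* We show by induction that the algorithms pass together through bases $B$ and $B\cup\{t\}$ at which no reduced cost of $g+\rho t$ is positive, that is,

$$c_N^*\le\rho\,d_N^*\qquad\text{for some }\rho\ge0. \tag{3.4}$$

At the start, (2.1) and (3.3) give (3.4) for all large $\rho$. Suppose that (3.4) holds at the current basis, and take the least such $\rho$. Lowering $\rho$ can violate only the inequalities with $d_j^*>0$, so

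$$\rho=\max\bigl(\{0\}\cup\{c_j^*/d_j^*:j\in J_1\}\bigr).$$

If $\rho=0$, then $c_N^*\le0$, and both algorithms stop. The image of $x$ solves $P_L$, so $x$ solves $P$. We call this *ending (a)*.

If $\rho>0$, then $\rho=c_k^*/d_k^*$, so $c_k^*>0$ and $\gamma_k>0$, and both algorithms go on with $k$. For a constant $M$, the row of $g+\rho t$ is

$$g+\rho t=M+\sum_{j\in N\setminus\{k\}}(c_j^*-\rho d_j^*)\,y_j, \tag{3.5}$$

with no positive coefficient in the sum. Since $y_k$ does not occur in this row, the pivot leaves it unchanged. If $u^k\not\ge0$, both algorithms make the same exchange, (3.4) persists, and the induction continues.

If $u^k\ge0$, the first algorithm stops with a ray, while in the second $t$ becomes non-basic. Moving $\rho t$ to the right of (3.5) gives the new row of $g$, which has no positive reduced cost. So the second algorithm stops at the optimal solution $(u^k,0)/\bar d_k$, whose value is $M=\bar c_k/\bar d_k$. Evaluating (3.5) at the image of any $z\in R$ gives

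$$f(z)\le M-\frac{\rho}{dz+d_0}<M,$$

whereas $f(x+\theta u^k)\to\bar c_k/\bar d_k=M$ as $\theta\to+\infty$. Hence $L=M$ is not attained and the ray is an extremum ray. We call this *ending (b)*.

The induction proves i). In ending (a), $s=\ell$ and $L$ is attained, so both sides of ii) hold and both sides of iii) fail. In ending (b), $s=\ell+1$ and $L$ is not attained, so both sides of iii) hold and both sides of ii) fail. ∎

**Remark 3.1.** The proof matches the two runs pivot by pivot without using finiteness. Without degeneracy, $t$ decreases strictly at each pivot, so both runs are finite. In general they are finite if ties are broken by least index, with $t$ given index $0$. This follows from Bland's theorem [1]: the simplex method cannot cycle if the entering variable is the improving one of least index and the leaving variable is the eligible one of least index.

Indeed, the least $\rho$ in (3.4) depends only on the basis and never increases. Along a cycle it would be constant, and so would the row (3.5). Delete the variables with a negative coefficient in that row. The maximizers in (3.1) are then exactly the remaining non-basic indices with $d_j^*>0$, which are the improving indices for the problem of minimizing $t$. The cycle would therefore contradict Bland's theorem.

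**Remark 3.2.** In ending (b), a basic variable $y_i$ with $u_i^k=0$ may reach zero together with $t$. Letting it leave in place of $t$ gives the same optimal vertex $(u^k,0)/\bar d_k$. The preference for $t$ only ensures that the basis reached there is already optimal.

## § 4. Concluding remarks

The proof of Theorem 3.1 uses only the definition of a simplex pivot. It does not assume that the Cambini-Martein algorithm is correct; endings (a) and (b) prove this along the way.

The property on which [3] builds its argument also comes out as a consequence. By (3.4), each $x^i$ maximizes $f(z)+\rho/(dz+d_0)$ over $R$ for some $\rho\ge0$. It therefore maximizes $f$ among the feasible points with the same denominator, which is to say that it is an optimal level solution.
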